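# Linear Capacity with Linear Basins of Attraction in Diluted Associative Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Venkatesh and Psaltis showed that a fully interconnected net of $n$ threshold neurons has storage capacity $n$ when random binary vectors are stored as eigenvectors of the weight matrix. Their theorem uses every interconnection and guarantees only that the stored vectors are fixed points. Both restrictions are removed here. Each interconnection is present independently with probability $p\ge(\log n)^{10}/n$. The capacity of spectral storage is then $n(1-\sqrt{1-p})$ for symmetric weights, and $np$ for directed weights with prescribed eigenvalues of bounded ratio. At every fixed fraction of capacity below one, the weights can be chosen so that every stored vector is recalled exactly from every state within Hamming distance $\rho n$. The constant $\rho>0$ does not depend on $p$.

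## I. Introduction

### A. Spectral Storage

A spectral strategy stores prescribed binary vectors, called *datums*, by making them eigenvectors of the weight matrix with positive eigenvalues. The main theorem of Venkatesh and Psaltis [1, Theorem 4] states that such strategies have capacity $n$ in a fully interconnected net of $n$ neurons.

Two matters raised in [1] lie outside that theorem. The first is error correction. Attraction is supported there by signal-to-noise and energy arguments and by simulation, and the authors anticipate that about one bit per interconnection can be stored when attraction is required. The second is the expense of wiring all pairs of neurons.

We treat the two together. A random set of interconnections is given in advance, and it may contain a vanishing fraction of all pairs. We find the sharp capacity of spectral storage on this set. We then show that requiring the correction of a linear number of arbitrarily placed errors does not lower that capacity. This last assertion is the principal result.

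### B. Organization

Section II describes the model and gives a criterion for attraction. Section III reviews earlier work. Section IV develops the storage strategy and states the capacity theorems. Propositions 1–3 are proved in Appendix I, and Theorems 1 and 2 in Appendix II.

## II. Diluted Nets with Threshold Decision Rules

### A. Description of the Model

A state is a vector $x\in\{-1,1\}^n$. When neuron $i$ is updated it takes the value $\operatorname{sgn}(Wx)_i$, where $\operatorname{sgn}0=1$. All neurons are updated together in the synchronous mode, and one at a time in the asynchronous mode. The datums $u^{(1)},\dots,u^{(m)}$ are independent and uniformly distributed. They form the columns of an $n\times m$ matrix $U$.

We consider two kinds of net.

- In the *symmetric net*, a link is an unordered pair of distinct neurons and bears one weight $w_{ij}=w_{ji}$.
- In the *directed net*, a link is an ordered pair of distinct neurons and bears the weight $w_{ij}$.

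Let $N$ be the number of links. Let $\mathcal H$ be the space of zero-diagonal matrices, required to be symmetric in the symmetric net. We identify $\mathcal H$ with Euclidean space $\mathbb R^N$, with one coordinate per link. The zero diagonal excludes the identity matrix, which fixes every state and corrects nothing.

The interconnection graph $G$ contains each link with probability $p=p(n)\in(0,1]$, independently of the other links and of $U$. We say that $G$ *carries* $W\in\mathcal H$ if $W$ vanishes on the links outside $G$. We write $D_G$ for the coordinate projection of $\mathcal H$ onto the links of $G$.

### B. Storage Capacity and Attraction

A matrix is *spectral* if every datum is an eigenvector with a positive eigenvalue. As in [1], a capacity $C(n)$ is a threshold: for every $\epsilon>0$, storage succeeds with high probability if $m\le(1-\epsilon)C(n)$, and fails with high probability if $m\ge(1+\epsilon)C(n)$. "With high probability" means with probability tending to one as $n\to\infty$.

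*Definition:* A fixed point $u$ has *radius of attraction* $R$ if the following hold for every initial state within Hamming distance $R$ of $u$.

1. Synchronous updating reaches $u$ within $1+\log_2n$ steps.
2. Asynchronous updating of independent, uniformly chosen neurons reaches $u$ with probability at least $1-2^{-R}$.
3. If $W$ is symmetric, asynchronous updating reaches $u$ in every order that visits each neuron infinitely often.

For an $n\times n$ matrix $X$, let $\|X\|$ be its operator norm, and put
$$[X]_\rho=\max\frac{|x^TXy|}{|S|}.\tag{2.1}$$
The maximum is over sets $S$ with $1\le|S|\le\rho n$ and vectors $x,y\in\{0,\pm1\}^n$ supported in $S$. This is a seminorm, and $[X]_\rho\le\|X\|$.

*Proposition 1:* Let $W\in\mathcal H$, and let $u\in\{-1,1\}^n$ satisfy $Wu=\lambda u$ with $\lambda\ge1$. If $\rho n\ge1$ and $[W]_{4\rho}\le1/10$, then $u$ has radius of attraction $\rho n$.

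A single bound on $[W]_{4\rho}$ therefore serves all datums at once.

## III. Earlier Results

### A. The Outer-Product Algorithm

The outer-product rule [2] has capacity $n/(4\log n)$ for exact storage [3]. Komlós and Paturi [4] proved that it corrects a linear number of arbitrary errors in this range. Proposition 1 follows their idea of contracting all small error sets. On diluted graphs of degree $d$, exact recall has been proved for on the order of $d/\log n$ datums [5], [6]. Bovier and Gayrard [7] reach a load proportional to $d$, but with residual errors.

### B. Spectral Algorithms

The projection rule appears in [8] and [1]. Kanter and Sompolinsky [9] removed its diagonal and studied it by mean-field theory and simulation. The use of matrices that annihilate the datums to shape the basins appears in [10]. Xie [11] recently proved that, for $m\le n-1$, the only ground states of the projection rule are, with high probability, the datums and their negatives. These works assume full interconnection. Recall from random errors in extremely diluted directed nets has been studied by the methods of statistical physics [12].

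We know of no earlier proof of a linear radius of attraction for spectral storage on a diluted net at a load proportional to its degree.

### C. Degrees of Freedom

In the directed net, prescribing $WU$ imposes $nm$ equations on about $pn^2$ weights. In the symmetric net, $U^TWU$ is automatically symmetric, so there are $nm-\binom m2$ equations and about $pn^2/2$ weights. The counts balance asymptotically at $m=np$ and $m=n(1-\sqrt{1-p})$, respectively.

The symmetric system is the transpose of the completion system of Singer and Cucuringu [13]. The same count underlies the conjecture of Krivelevich, Lew, and Michaeli on the generic rigidity of random graphs [14]. Peled and Peleg proved that conjecture for $p=o(n^{-1/2})$ [15], and it is proved up to a constant factor in [16]. Those results concern the rank at generic real vectors. A rank statement does not bound the weights, and so gives no basin of attraction.

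## IV. Spectral Algorithms for Diluted Nets

### A. The Fully Interconnected Net

Let $\Lambda$ be a prescribed $m\times m$ diagonal matrix with diagonal entries in $[1,\kappa]$, where $\kappa$ is fixed. In the symmetric net take $\Lambda=I$. Write
$$\ell=\log n,\quad d=np,\quad \alpha=\frac mn,\quad \theta=\frac{\sqrt m}{n},\quad \beta=\theta\sqrt\ell,\quad \psi(\rho)=\sqrt{\rho\log(e/\rho)}.$$

For $X\in\mathcal H$, let $|X|$ be its Euclidean norm in $\mathbb R^N$. For any $n\times n$ matrix $X$, let $|X|_\infty$ be its largest absolute entry. Let $|X|_s$ be the largest value of $(n^{-1}\sum_j|z_j|^s)^{1/s}$ over all rows and columns $z$ of $X$.

The notations $a\lesssim b$ and $a=O(b)$ allow constants depending on the fixed parameters $\epsilon,\kappa,c_0,\gamma$. These constants never depend on $p$, on $\rho$, or on the parameter $h_0$ introduced below. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

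Let
$$\mathcal V=\{Z\in\mathcal H:ZU=0\}.$$
Adding an element of $\mathcal V$ to $W$ does not change $WU$. Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $\mathcal V$, and let $\Gamma=I-\Pi$. Both are $N\times N$ matrices indexed by links. Put $r=nm-\binom m2$ in the symmetric net and $r=nm$ in the directed net, and let $\tau=r/N$.

*Proposition 2:* Fix $c_0>0$ and $\rho\in(0,1)$, and suppose $c_0\ell^{10}\le m\le(1-c_0)n$. With high probability the following hold.

a) $\Gamma$ has rank $r$, and $|\Gamma_{ef}-\tau\delta_{ef}|\lesssim\tau\sqrt{\ell/m}$ for all links $e,f$.

b) $\|\Pi X\|\lesssim\|X\|$ for all $X\in\mathcal H$.

c) $\sum_{f\ne e}\Gamma_{ef}^2X_f^2\lesssim\tau|X|_4^2$ for all links $e$ and all $X\in\mathcal H$.

d) There is $W_0\in\mathcal H$ with $W_0U=U\Lambda$ and
$$|W_0|_8\lesssim\theta,\qquad |W_0|_\infty\lesssim\beta,\qquad [W_0]_\rho\lesssim\psi(\rho).$$

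We also need an auxiliary estimate. It says that a unit weight on any one link can be replaced by weights of bounded Euclidean norm on a random graph with slightly more than $r$ links.

*Proposition 3:* Let $m$ and $\Gamma$ be as in Proposition 2-a), and fix $\gamma>0$. Let $G_*$ contain each link independently with a common probability at least $(1+2\gamma)\tau$. With high probability $\Gamma D_{G_*}\Gamma$ has rank $r$, and every diagonal entry of its pseudo-inverse is $O(1)$.

### B. A Constructive Approach

Let $C(n)=n(1-\sqrt{1-p})$ in the symmetric net and $C(n)=np$ in the directed net. Fix $\epsilon\in(0,1)$. By adding dummy datums with eigenvalue one, we may take $m=\lfloor(1-\epsilon)C(n)\rfloor$.

Take independent random graphs $G_*,G_0,G_1,\dots$, where $G_*$ has density $(1-\epsilon^2/6)p$ and $G_k$ has density
$$q_k=p/J_k,\qquad J_k=12(k+1)^2/\epsilon^2.$$
The densities sum to less than $p$, so all these graphs can be realized as subgraphs of $G$. Given $G$, they can be sampled link by link from their conditional law.

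Put $A=p^{-1}\Gamma D_{G_*}\Gamma$, with pseudo-inverse $A^+$. For $h\ge1$, let $\Theta_h$ be the spectral projection of $A$ for the interval $(0,h^{-4})$, and set
$$L_h=p^{-1}D_{G_*}A^+(\Gamma-\Theta_h).$$
Let $\Gamma^\circ$ be $\Gamma$ with its diagonal removed, and let $\Xi$ be diagonal with entries $1/\Pi_{ee}$. When $A$ has rank $r$,
$$\Gamma L_h=\Gamma-\Theta_h,\qquad \Pi\Xi=I-\Gamma^\circ\Xi.\tag{4.1}$$

By Proposition 2-d), there is a constant $\sigma_0$ with $|W_0|_8\le\sigma_0\theta$ and $|W_0|_\infty\le\ell\sigma_0\theta$. For a large constant $h_0$, define
$$h_k=h_0^{(9/8)^k},\qquad \sigma_k=\sigma_0(h_0/h_k)^4.$$
Thus $\sigma_{k+1}=\sigma_kh_k^{-1/2}$.

*Strategy:* Start with $B_0=W_0$. Perform the following round for $k=0,1,\dots$, ending with the first $k$ for which $h_k\ge n$.

1. Write $B_k=B'+B''$, where $B'$ retains the entries of magnitude at most $h_k\sigma_k\theta$.
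2. Set $X'=(q_k^{-1}D_{G_k}-I)B'$ and $X''=(q_k^{-1}D_{G_k}-I)B''$.
3. Set
$$Z_k=(I-L_{h_k}-\Theta_{h_k})X'+\Pi\Xi X'',\qquad B_{k+1}=-\Theta_{h_k}X'-\Gamma^\circ\Xi X''.$$

The output is $W=W_0+\sum_kZ_k$.

By (4.1), each $Z_k$ lies in $\mathcal V$, and
$$B_k+Z_k=\bigl(q_k^{-1}D_{G_k}B_k-L_{h_k}X'\bigr)+B_{k+1}.\tag{4.2}$$
The bracketed matrix is carried by $G$. Hence $B_k$ is the part of the weights still to be placed on $G$. We shall show that it vanishes after the last round.

Large and small entries are treated separately because the largest entries of $W_0$ may exceed the typical ones by a factor $\sqrt{\log n}$. Treating them alike would cost a logarithm in our bound on the radius.

The strategy borrows three known ideas: unbiased entrywise sparsification [17], fresh samples for successive residuals as in Gross's golfing scheme [18], and repeated truncation as in Lyubarskii and Vershynin [19].

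### C. Storage Capacity with Attraction

*Theorem 1:* Consider the symmetric net with $np\ge(\log n)^{10}$. For every $\epsilon\in(0,1)$ there is $\rho=\rho(\epsilon)>0$ such that the following hold.

a) If $m\le(1-\epsilon)\,n(1-\sqrt{1-p})$, then with high probability $G$ carries a matrix $W$ with $WU=U$ for which every datum has radius of attraction $\rho n$.

b) If $m\ge(1+\epsilon)\,n(1-\sqrt{1-p})$, then with high probability $G$ carries no spectral matrix.

*Theorem 2:* Consider the directed net with $np\ge(\log n)^{10}$ and prescribed eigenvalues in $[1,\kappa]$. For every $\epsilon\in(0,1)$ there is $\rho=\rho(\epsilon,\kappa)>0$ such that the following hold.

a) If $m\le(1-\epsilon)np$, then with high probability $G$ carries a matrix $W$ with $WU=U\Lambda$ for which every datum has radius of attraction $\rho n$.

b) If $m\ge(1+\epsilon)np$, then with high probability $G$ carries no matrix with $WU=U\Lambda$.

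*Remarks*

1) *Full interconnection:* At $p=1$ both capacities equal $n$, the value in [1, Theorem 4]. Attraction now holds for unequal eigenvalues as well, a case to which the energy argument of [1] does not apply.

2) *Bits per interconnection:* At capacity the directed net stores one bit per link. The symmetric net stores $2/(1+\sqrt{1-p})\ge1$ bits per link. The rate anticipated in [1, Section IV] is therefore approached, with attraction, at every density considered.

3) *Order of the radius:* No radius can exceed $n/2$, since the negative of a datum is also a fixed point. The order $n$ is thus optimal. It is attained even when each neuron has only about $(\log n)^{10}$ inputs, and the errors may be chosen with knowledge of $U$, $G$, and $W$.

## V. Conclusion

On a random interconnection graph, spectral storage reaches the limit set by its degrees of freedom, with basins of attraction of linear radius. We have not optimized $\rho$ or the exponent $10$. The upper bounds apply to spectral matrices only; weights that merely give the correct signs are not subject to them.

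## Appendix I

We use the following published inequalities. Here $t\ge1$, and $C$ is an absolute constant.

**F1** (Freedman [20]). Suppose a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$. Its maximum modulus exceeds $C(\sqrt{vt}+bt)$ with probability at most $2e^{-t}$.

**F2** (Talagrand's inequality, in the form of [21]). Let $\xi_f$ be independent centered vectors in a finite-dimensional normed space. Suppose $\|\xi_f\|\le b$, and $\sum_f\mathbf E\phi(\xi_f)^2\le b^2$ for every functional $\phi$ of norm one. Then $\|\sum\xi_f\|\le2\mathbf E\|\sum\xi_f\|+Cbt$ with probability at least $1-e^{-t}$.

**F3** (Bandeira and van Handel [22]). Let an $n\times n$ matrix have centered entries bounded by $b$, independent or independent up to symmetry. Suppose the variances in each row and column sum to at most $v$. Its norm is at most $C(\sqrt v+b\sqrt{\log n})$ with probability at least $1-n^{-2}$.

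**F4** (Bercu and Touati [23]). For independent centered square-integrable real variables $\xi_f$ and $a,v>0$,
$$\mathbf P\Bigl\{\Bigl|\sum\xi_f\Bigr|\ge a,\ \sum(\xi_f^2+\mathbf E\xi_f^2)\le v\Bigr\}\le2e^{-a^2/(2v)}.$$

**F5** (see [24]). An $a\times b$ matrix of independent uniform signs has norm $O(\sqrt{a+b})$. If $b/a$ is bounded above by a constant less than one, its least singular value is at least a constant times $\sqrt a$. Both statements fail with probability exponentially small in $a+b$.

The number of triples $(S,x,y)$ in (2.1) with $|S|=s$ is at most $(9en/s)^s$. Throughout, $n$ is large in terms of all fixed parameters.

### Proof of Proposition 1

Let $u_S$ agree with $u$ on $S$ and vanish elsewhere. A state with error set $S$ is $x=u-2u_S$. Let $T$ be the set of neurons that would be wrong if updated from $x$. Each $i\in T$ satisfies $u_i(Wu_S)_i\ge1/2$.

Suppose $1\le|S|\le2\rho n$. If $T$ had a subset $T'$ of size $\lceil|S|/2\rceil$, then
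$$|S|/4\le u_{T'}^TWu_S\le|S\cup T'|/10\le|S|/5,$$
which is impossible. Hence $|T|<|S|/2$. This proves the synchronous assertion. It also shows that $u$ is the only fixed point within distance $2\rho n$.

A random asynchronous update raises $|S|$ with probability $|T\setminus S|/n$ and lowers it with probability $|S\setminus T|/n$. The latter probability is positive and at least twice the former. Thus $2^{|S|}$ is a supermartingale until $|S|$ reaches zero or exceeds $2\rho n$. The second outcome has probability at most $2^{-\rho n}$.

If $W$ is symmetric, asynchronous updates do not increase the energy $E(x)=-x^TWx/2$. A flip that preserves the energy changes $-1$ to $1$, so only finitely many flips occur. For $|S|\le4\rho n$,
$$E(x)-E(u)=2\lambda|S|-2u_S^TWu_S\in\bigl[1.8\lambda|S|,\ 2.2\lambda|S|\bigr].$$
Since $|S|$ changes by at most one per update, it stays at most $11\rho n/9$. The final state is a fixed point, and must therefore be $u$. □

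For Proposition 2 we need estimates for the matrix $W^s=U\Lambda(U^TU)^{-1}U^T$ of [1]. Let $P$ be the orthogonal projection onto the span of the datums. Put $Q=I-P$, and let $F=Q\circ Q$ be its entrywise square. For matrices, $O(\beta)$ refers to the operator norm.

*Lemma 1:* Under the hypotheses of Proposition 2, with high probability $Y=W^s-(\operatorname{tr}\Lambda/n)I$ satisfies
$$|Y|_\infty\lesssim\beta,\qquad|Y|_8\lesssim\theta,\qquad[Y]_\rho\lesssim\psi(\rho).\tag{A.1}$$
The same bounds hold for $Y_1=(1-\alpha)I-Q$. Moreover, $F$ is invertible, and $F^{-1}$ has norm $O(1)$ for both the Euclidean norm and the maximum norm on $\mathbb R^n$.

*Proof:* The matrix $Y_1$ is the case $\Lambda=I$ of $Y$. By F5, we may assume that all singular values of $U$, and of $U$ with any one row deleted, are of order $\sqrt n$.

*A martingale representation.* Define $Q_t$ and $W^s_t$ from the first $t$ datums. Write $u_t=u^{(t+1)}$, let $\lambda_t$ be its eigenvalue, and put $w_t=Q_tu_t$.

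The Hanson–Wright inequality [25] gives $|u_t^TP'u_t-\operatorname{tr}P'|\lesssim\sqrt{m\ell}$ with probability at least $1-n^{-3}$, for any fixed projection $P'$ of rank at most $m$. Applying it successively to $I-Q_t$ gives, with high probability,
$$\|w_t\|^2=(n-t)(1+O(\beta)),\qquad 0\le t<m.\tag{A.2}$$
The vectors $w_t$ are mutually orthogonal, and the recursions of [1, Appendix II] read
$$Q_{t+1}=Q_t-\frac{w_tw_t^T}{\|w_t\|^2},\qquad W^s_{t+1}=W^s_t+\frac{(\lambda_tI-W^s_t)u_tw_t^T}{\|w_t\|^2}.$$
With $a_j=n/((n-j)(n-j-1))$, the first recursion gives
$$\frac{nQ_t}{n-t}=I-\sum_{j<t}a_jQ_j(u_ju_j^T-I)Q_j+O(\beta).\tag{A.3}$$
Indeed, the error is a sum of mutually orthogonal rank-one projections with coefficients $O(\beta)$.

The increment in the second recursion equals $W^sw_tw_t^T/\|w_t\|^2$, and $\|W^s_t\|\lesssim1$ for all $t\le m$. Replacing its denominators by $n-t$ therefore also costs $O(\beta)$ in total. As $W^s_tQ_t=0$,
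$$W^s=\sum_{t<m}\frac{\lambda_tQ_t+(\lambda_tI-W^s_t)(u_tu_t^T-I)Q_t}{n-t}+O(\beta).$$
Substituting (A.3), we obtain
$$Y=\sum_{t<m}R_t(u_tu_t^T-I)Q_t+O(\beta),$$
where $R_t$ depends on the first $t$ datums only and $\|R_t\|\lesssim1/n$. Redefine $R_t$ to be zero whenever this bound fails.

Fix $x,y$ of length at most one. Given the past, $x^TR_t(u_tu_t^T-I)Q_ty$ is a centered product of two sub-Gaussian variables. Its moment generating function at $z$ is at most $\exp(O(z^2/n^2))$ for $|z|\le cn$. The sum over $t$ thus exceeds $a$ in modulus with probability at most
$$2\exp\bigl(-c\min\{a^2/\theta^2,\ an\}\bigr).$$
Union bounds over coordinate vectors, and over the triples in (2.1), give the first and third estimates in (A.1).

*Rows and columns.* Let $z^T$ be row $i$ of $U$, let $U'$ consist of the other rows, and put $K=(U'^TU')^{-1}$. By the Sherman–Morrison formula, the off-diagonal parts of row $i$ and column $i$ of $W^s$ are combinations, with bounded coefficients, of vectors $Hz$ with
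$$H\in\{U'K,\ U'K\Lambda,\ U'\Lambda K\}.$$
Each $H$ is independent of $z$, has norm $O(n^{-1/2})$, and has rows of length $O(\theta)$.

Write $\|v\|_{(8)}=(n^{-1}\sum_jv_j^8)^{1/8}$, so that
$$\|v\|_{(8)}\le n^{-1/8}\|v\|_2^{1/4}\|v\|_\infty^{3/4}.\tag{A.4}$$
Khintchine's inequality gives $\mathbf E_z\|Hz\|_{(8)}\lesssim\theta$. Also, (A.4) gives $\|Hx\|_{(8)}\lesssim\theta m^{-1/8}\|x\|_2$ for every $x$. Since $\ell m^{-1/8}\lesssim1$, F2 with $t=3\ell$ proves the second estimate in (A.1). The diagonal entry adds only $O(\beta n^{-1/8})$.

*The matrix $F$.* Put $F_t=Q_t\circ Q_t$, $b_t=3/(n-t)$, and $\Delta_t=Q_t\circ(w_tw_t^T-Q_t)$. Entrywise products of nonnegative definite matrices are nonnegative definite, so (A.2) implies
$$F_{t+1}\succeq F_t-b_tQ_t\circ w_tw_t^T=(1-b_t)F_t-b_t\Delta_t.$$
Hence $F\succeq cI-M$, where $c>0$ is a constant and $M=\sum_tc_t\Delta_t$ with deterministic $c_t=O(1/n)$.

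The $\Delta_t$ are symmetric martingale differences, with $\|\Delta_t\|\le1+\|w_t\|_\infty^2$. Thus $\mathbf E\operatorname{tr}\Delta_t^4\lesssim n\ell^4$. The martingale inequality of Ricard and Xu [26], with exponent four, gives
$$(\mathbf E\operatorname{tr}M^4)^{1/2}\le3\sum_tc_t^2(\mathbf E\operatorname{tr}\Delta_t^4)^{1/2}\lesssim\ell^2/\sqrt n.$$
Therefore $F\succeq(c/2)I$ with high probability.

Finally, if $Fy=b$, then $\|y\|_2\lesssim\sqrt n\|b\|_\infty$. By (A.1),
$$Q_{ii}^2|y_i|\le|b_i|+\Bigl(\sum_{j\ne i}Q_{ij}^4\Bigr)^{1/2}\|y\|_2\lesssim(1+n\theta^2)\|b\|_\infty.$$
Here $n\theta^2=\alpha\le1$, and $Q_{ii}$ is bounded away from zero. □

### Proof of Proposition 2

Assume the conclusions of Lemma 1, and write $\operatorname{dg}(y)$ for the diagonal matrix with diagonal $y$. In both nets $\tau\asymp\alpha$, so $\beta\asymp\tau\sqrt{\ell/m}$. By Cauchy–Schwarz, for all $j,k$,
$$\sum_{l\ne j}Q_{jl}^2X_{kl}^2\lesssim\alpha|X|_4^2.\tag{A.5}$$

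*The symmetric net.* We have
$$\Pi X=QXQ-Q\operatorname{dg}(y)Q,\qquad y=F^{-1}\operatorname{diag}(QXQ).\tag{A.6}$$
Indeed, the right side belongs to $\mathcal V$, and its difference from $X$ is orthogonal to $\mathcal V$. Lemma 1 now gives b).

Since $F$ is invertible, the diagonal of a symmetric matrix $Z=QZQ$ can be prescribed freely. Thus $\dim\mathcal V=\binom{n-m+1}2-n=N-r$.

Apply (A.6) to the unit vector of $e=\{i,j\}$. Then $\|y\|_2^2\lesssim\sum_sQ_{is}^2Q_{js}^2\lesssim\beta^2$. For $f=\{k,l\}$ this gives
$$\Pi_{ef}=Q_{ik}Q_{jl}+Q_{il}Q_{jk}+\eta_f,\qquad\sum_f\eta_f^2\lesssim\beta^2.$$
As $\tau=1-(1-\alpha)^2+O(\alpha/n)$, part a) follows.

For c), if $f=\{i,l\}$ or $\{j,l\}$ with $l\notin e$, the two products are bounded by $|Q_{il}|+|Q_{jl}|$, and (A.5) applies. For $f$ disjoint from $e$, apply (A.5) in one index and $\sum_kQ_{ik}^2\le1$ in the other. The terms $\eta_f$ contribute $O(\beta^2|X|_\infty^2)$, and
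$$\beta^2|X|_\infty^2\le\beta^2\sqrt n\,|X|_4^2\lesssim\alpha|X|_4^2.$$

For d), take $W_0=I-Q\operatorname{dg}(F^{-1}\mathbf1)Q$. It has zero diagonal and satisfies $W_0U=U$. Since $F\mathbf1=\operatorname{diag}Q$, every entry of $F^{-1}\mathbf1$ equals $(1-\alpha)^{-1}+O(\beta)$. Hence
$$W_0=Y_1/(1-\alpha)+O(\beta).$$
The remainder adds $O(\beta)$ to $|\cdot|_\infty$ and $[\cdot]_\rho$, and $O(\beta n^{-1/8})$ to $|\cdot|_8$. Now use (A.1).

*The directed net.* Each row of an element of $\mathcal V$ ranges over a space of dimension $n-m-1$, so $\Gamma$ has rank $nm$. Also
$$\Pi X=XQ-\operatorname{dg}(y)Q,\qquad y_i=(XQ)_{ii}/Q_{ii},$$
which gives b). Entries of $\Pi$ between links in different rows vanish, while
$$\Pi_{(i,j),(i,l)}=Q_{jl}-Q_{ji}Q_{il}/Q_{ii}.$$
This gives a), and with (A.5) it gives c).

For d), take $W_0=W^s-\operatorname{dg}(y)Q$ with $y_i=W^s_{ii}/Q_{ii}$. Then $W_0\in\mathcal H$, $W_0U=U\Lambda$, and
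$$W_0=Y+\frac{\operatorname{tr}\Lambda}{n(1-\alpha)}Y_1+O(\beta).$$
Again (A.1) applies. □

### Proof of Proposition 3

We delete links in uniformly random order and follow two statistics by martingales, in the manner of [27].

Let $x_e$ be column $e$ of $\Gamma$, viewed in the $r$-dimensional range of $\Gamma$. Suppose the remaining set $\mathcal R$ has $k$ links, whose vectors span that range. For $a,b\in\mathcal R$, put
$$H_{ab}=x_a^T\Bigl(\sum_{e\in\mathcal R}x_ex_e^T\Bigr)^{-1}x_b,\qquad t=\frac rk,\qquad g=\frac Ht.$$
The matrix $H$ is an orthogonal projection. Define
$$\nu=\max_{a,b}|g_{ab}-\delta_{ab}|,\qquad S_a=t\sum_{e\ne a}g_{ae}^4,\qquad S=\max_aS_a.$$
The process runs from $k=N$ to $k=K=\lceil(1+\gamma)r\rceil$. The sum of $t/k$ over its steps is at most one.

Initially $\nu\le\mu$, where $\mu\asymp\sqrt{\ell/m}$, and so $\mu\ell^2\to0$. The identity $t\sum_eg_{ae}^2=g_{aa}$ shows that initially $S\le2\mu^2$. It also gives $g_{aa}(1-\tau g_{aa})\le r\mu^2$ initially. Hence $1/r\lesssim\mu^2$, and $1/k\lesssim t\mu^2$ at every step.

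Call $\mathcal R$ *good* if
$$\nu\le\nu_*:=C_1\mu\sqrt\ell,\qquad S\le C_2\mu^2.$$
The implied constants below do not depend on $C_1,C_2$. For a good set, $H_{ff}$ is bounded away from one, so deleting $f$ preserves the span. Moreover,
$$c_f:=(1-H_{ff})^{-1}=(1-t)^{-1}+O(t\nu).$$
By the Sherman–Morrison formula, the deletion changes $g$ to
$$g'_{ab}=(1-1/k)(g_{ab}+tc_fg_{af}g_{bf}).\tag{A.7}$$
When an index of $g_{ab}$ or $S_a$ is deleted, we freeze that quantity at its previous value. All expectations below are conditional on a good current set.

*Increments of $g$.* The sum $t\sum_{f\notin\{a,b\}}g_{af}g_{bf}$ equals $g_{ab}(1-tg_{aa}-tg_{bb})$ if $a\ne b$, and $g_{aa}(1-tg_{aa})$ if $a=b$. In either case its quotient by $1-t$ is $g_{ab}+O(t\nu)$. Also $t\sum_f|g_{af}g_{bf}|\le2$. Therefore (A.7) and Cauchy–Schwarz give
$$|\mathbf E\Delta g_{ab}|\lesssim\frac tk(\nu+\mu^2),\qquad \mathbf E(\Delta g_{ab})^2\lesssim\frac tk(S+\mu^2),\qquad|\Delta g_{ab}|\lesssim\nu_*^2.\tag{A.8}$$

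*Increments of $S_a$.* Put $z_e=g_{ae}$ for $e\ne a$, and $z_a=0$. Let $z^3$ be the entrywise cube, and let $H^\circ$ be $H$ without its diagonal. Then
$$\|z\|_2^2\le2/t,\qquad\|z^3\|_2^2\le\nu^2S/t,\qquad\|H^\circ\|\le1.$$
Expanding fourth powers in (A.7), for $f\ne a$, gives $S_a'=(1-1/k)^3(S_a+t\xi_f)$, where
$$\xi_f=-z_f^4+4c_fz_f(H^\circ z^3)_f+O(\zeta_f),\qquad \zeta_f=\sum_{e\ne f}\bigl(z_f^2z_e^2H_{fe}^2+z_f^4H_{fe}^4\bigr).$$
Since $\sum_eH_{fe}^2\le2t$, we have $\sum_f\zeta_f\lesssim S$ and $\zeta_f\lesssim\nu^4$.

For $e\ne a$, the identity $H^2=H$ gives $(H^\circ z)_e=(1-H_{aa}-H_{ee})z_e$. It follows that
$$\sum_fc_fz_f(H^\circ z^3)_f=(1+O(t))\frac{S_a}t+O\bigl(t\nu\|z\|_2\|z^3\|_2\bigr).$$
Consequently,
$$\sum_{f\ne a}\xi_f=\frac{3S_a}t+O(S+\nu^2\sqrt S),\qquad\sum_{f\ne a}(t\xi_f)^2\lesssim t\nu^4S.$$
The leading term cancels the first-order effect of the factor $(1-1/k)^3$. We obtain
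$$|\mathbf E\Delta S_a|\lesssim\frac tk(S+\nu_*^2\sqrt S),\qquad\mathbf E(\Delta S_a)^2\lesssim\frac tk\nu_*^4S,\qquad|\Delta S_a|\lesssim\nu_*^2\sqrt S.\tag{A.9}$$

*The set stays good.* Stop the process at the first set that is not good. By F1 and a union bound, the following hold with probability at least $1-N^{-5}$. The martingale parts of all $g_{ab}$ are $O(\mu\sqrt{(1+C_2)\ell})+o(\mu)$. Those of all $S_a$ are $O(\nu_*^2\sqrt{C_2}\,\mu\ell)=o(\mu^2)$.

Thus, up to and including the stopping time,
$$S(k)\le3\mu^2+C\sum_{j>k}\frac r{j^2}S(j),\qquad\nu(k)\le C'\mu\sqrt\ell+C\sum_{j>k}\frac r{j^2}\nu(j),$$
where $C'$ depends on $C_2$ but not on $C_1$. Gronwall's inequality gives $S\le3e^C\mu^2$ and $\nu\le C'e^C\mu\sqrt\ell$. Choose $C_2>3e^C$ and then $C_1>C'e^C$. The process then stays good down to $k=K$.

*All links.* Fix $e$ and condition on its survival, an event of probability at least $1/N$. The other survivors form a uniform $(K-1)$-subset of the other links. Except with probability $N^{-4}$, their vectors span the range of $\Gamma$, and
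$$x_e^T\Bigl(\sum_{f\in\mathcal R\setminus e}x_fx_f^T\Bigr)^{-1}x_e=\frac{H_{ee}}{1-H_{ee}}\lesssim1.$$
The graph $G_*\setminus e$ can be coupled to contain such a subset, except with probability $e^{-cr}$. Adding links can only decrease the left side. A union bound over $e$ completes the proof. □

## Appendix II

Until the converses, let $m=\lfloor(1-\epsilon)C(n)\rfloor$. Then $m\asymp d$, $m\le d$, and $\tau\asymp p$. We also have
$$\tau\le(1-\epsilon^2/3)p.$$
This is immediate in the directed net. In the symmetric net, put $a=C(n)/n$ and $\varphi(a)=2a-a^2=p$. Then $\tau=(1+o(1))\varphi((1-\epsilon)a)$, while $\varphi(a)-\varphi((1-\epsilon)a)\ge\epsilon^2a\ge\epsilon^2p/2$.

Propositions 2 and 3 therefore apply, with $\gamma=\epsilon^2/12$. On their events, the entries of $\Xi$ are bounded, $A$ has rank $r$, and $A^+_{ee}\lesssim p$. Hence
$$(\Theta_h)_{ee}\lesssim ph^{-4},\qquad L_h^TL_h=p^{-1}A^+(\Gamma-\Theta_h)\preceq p^{-1}h^4I.\tag{B.1}$$
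Since $\operatorname{tr}A^+\lesssim n^2$, we also have $\Theta_h=0$ for $h\ge n$.

*Lemma 2:* The following event $\mathcal G$ has high probability. Every set of $s$ neurons spans $O(ps^2+s\ell)$ links of $G$, and
$$|D_GM|^2\lesssim p|M|^2\quad\text{for every }M\text{ in the range of }\Gamma.\tag{B.2}$$

*Proof:* A given set spans at least $6ps^2+5s\ell$ links with probability at most $2^{-5s\ell}$. A union bound proves the first assertion.

With high probability every neuron has at most $2d$ inputs. By F5, for every $i$, the rows of $U$ indexed by the inputs of $i$ form a matrix of norm $O(\sqrt d)$.

In the directed net, row $i$ of $M$, without its diagonal entry, has the form $U'v$, where $U'$ is $U$ with row $i$ deleted. Its squared length is of order $n\|v\|^2$, and its part in $G$ has squared length $O(d\|v\|^2)$. This proves (B.2).

In the symmetric net, $M$ is the off-diagonal part of some $\widetilde M=UV^T+VU^T$. Let $y=\operatorname{diag}\widetilde M$. Since $Q\widetilde MQ=0$, we have $y^TFy=\|QMQ\|_{\mathrm F}^2$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Thus $\|\widetilde M\|_{\mathrm F}\lesssim|M|$ by Lemma 1.

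We may take $V=(I-P/2)\widetilde MU(U^TU)^{-1}$, for which $\|V\|_{\mathrm F}^2\lesssim|M|^2/n$. Writing $U_j$ and $V_i$ for rows,
$$|D_GM|^2\le2\sum_i\sum_{j:\{i,j\}\in G}\langle V_i,U_j\rangle^2\lesssim d\|V\|_{\mathrm F}^2\lesssim p|M|^2.\qquad\square$$

*Lemma 3:* There is a constant $C_0$ with the following property. Fix $\rho\in(0,1)$. Condition on $U$ and $G_*$ satisfying Propositions 2 and 3, and on the rounds before round $k$. Suppose $h_k^{1/4}\ge C_0J_k$ and
$$|B_k|_8\le\sigma_k\theta,\qquad|B_k|_\infty\le\ell\sigma_k\theta.\tag{B.3}$$
Outside an event of conditional probability $O(1/n)$, (B.3) holds with $k+1$ in place of $k$, and either $\mathcal G$ fails or
$$[Z_k]_\rho\le\sigma_{k+1}+O\bigl(J_kh_k^3\sigma_k\psi(\rho)\bigr).\tag{B.4}$$

*Proof:* Drop the index $k$, and put $b=J\sigma\theta/h$. By (B.3),
$$|B''|_4\le\sigma\theta/h,\qquad B''=0\ \text{ if }h\ge\ell.\tag{B.5}$$
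Let $\chi_f$ indicate membership of $f$ in $G_k$. Then
$$B_{k+1}=\sum_f(\chi_f/q-1)v_f.$$
Here $v_f$ is $-B_f$ times column $f$ of $\Theta_h$ if $|B_f|\le h\sigma\theta$, and $-B_f$ times column $f$ of $\Gamma^\circ\Xi$ otherwise.

*Entries of the residual.* Since $\Theta_h$ is a projection, (B.1) bounds both its entries and the squared lengths of its rows by $O(ph^{-4})$. Together with Proposition 2-a), c) and (B.5), this gives, for every link $e$,
$$\frac1q\sum_fv_f(e)^2\lesssim\frac1q\Bigl((h\sigma\theta)^2ph^{-4}+\tau\frac{\sigma^2\theta^2}{h^2}\Bigr)\lesssim b^2,\tag{B.6}$$
$$\frac{|v_f(e)|}q\lesssim J\sigma\theta\Bigl(h^{-3}+\mathbf1_{\{h<\ell\}}\,\ell\sqrt{\ell/m}\Bigr)\lesssim b.\tag{B.7}$$
By F1, each entry of $B_{k+1}$ has eighth moment $O(b^8)$, and $|B_{k+1}|_\infty\lesssim\ell b$ with probability $1-O(1/n)$.

*Rows and columns of the residual.* Let $V$ be either $v_f/q$, or $q^{-1/2}\sum_fx_fv_f$ with $\sum_fx_f^2=1$. In both cases
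$$|V|_\infty\lesssim b,\qquad|V|\lesssim\ell hb/\sqrt p.$$
The first bound follows from (B.6) and (B.7). For the second, use $|B_k|_\infty\le\ell\sigma\theta$, and note that $\Theta_h$ and $\Gamma^\circ\Xi$ have bounded norm on $\mathbb R^N$ and columns of length $O(\sqrt p)$.

By (A.4), $|V|_8\lesssim b(\ell h/\sqrt d)^{1/4}$. This verifies both hypotheses of F2 for each row and column of $B_{k+1}$, in the norm $\|\cdot\|_{(8)}$. The expected norm of each is $O(b)$. Hence, with probability $1-O(1/n)$,
$$|B_{k+1}|_8\lesssim b+\ell b(\ell h/\sqrt d)^{1/4}\lesssim bh^{1/4}=J\sigma\theta h^{-3/4},$$
where we used $d\ge\ell^{10}$. If $C_0$ is large, both parts of (B.3) follow for $k+1$.

*The large entries.* If $B''\ne0$, then $h<\ell$. The matrix $\Xi X''$ has independent centered link weights. The variances in each row and column sum to $O(n|B''|_4^2/q)=O(J\sigma^2/h^2)$. Its entries are $O(\ell\sigma\theta/q)=O(J\ell\sigma/\sqrt d)$. By F3 and Proposition 2-b),
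$$\|\Pi\Xi X''\|\lesssim\frac{\sqrt J\sigma}h+\frac{J\ell^{3/2}\sigma}{\sqrt d}\lesssim\frac{J\sigma}h.$$
For large $C_0$, this norm is at most $\sigma h^{-1/2}=\sigma_{k+1}$.

*The small entries.* Fix a triple $(S,x,y)$ from (2.1), with $|S|=s$, and put $R=ps^2+s\ell$. For $Z\in\mathcal H$ write $x^TZy=\langle M_0,Z\rangle$. The entries of $M_0$ have modulus at most two and lie on links within $S$. Then
$$x^T\bigl((I-L_h-\Theta_h)X'\bigr)y=\langle M,X'\rangle,\qquad M=M_0-\Theta_hM_0-L_h^TM_0.$$
The vector $M$ does not depend on $G_k$.

On $\mathcal G$ we have $p|M_0|^2+|D_GM_0|^2\lesssim R$. Since $L_h^T=L_h^TD_{G_*}$, (B.1) gives $p|M-M_0|^2\lesssim h^4R$. The vector $M-M_0$ lies in the range of $\Gamma$, so (B.2) yields
$$p|M|^2+|D_GM|^2\lesssim h^4R.$$
Put $\xi_f=M_fB'_f(\chi_f/q-1)$. On $\mathcal G$,
$$\sum_f(\xi_f^2+\mathbf E\xi_f^2)\lesssim\frac{(h\sigma\theta)^2}{q^2}\bigl(|D_GM|^2+p|M|^2\bigr)\lesssim(Jh^3\sigma)^2\Bigl(\frac{s^2}n+\frac{s\ell}d\Bigr).$$

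Inequality F4 bounds a joint event, so we need not condition on $\mathcal G$. Take $t=s\log(9en/s)+3\ell$. Outside an event of probability $2e^{-t}$, either $\mathcal G$ fails or
$$\frac{|\langle M,X'\rangle|}s\lesssim Jh^3\sigma\sqrt{\frac tn+\frac{t\ell}{sd}}\lesssim Jh^3\sigma\,\psi(\rho).$$
The last step uses $s\le\rho n$ and $\ell^2/d\to0$. A union bound over all triples, with the estimate for the large entries, proves (B.4). □

### Proof of Theorems 1-a) and 2-a)

Choose $h_0$ so large that $h_k^{1/4}\ge C_0J_k$ for every $k$ and $\sum_{k\ge0}\sigma_{k+1}\le1/20$. This is possible because $h_k$ grows doubly exponentially and $J_k$ quadratically. The sum
$$\sum_kJ_kh_k^3\sigma_k=\sigma_0h_0^4\sum_kJ_k/h_k$$
is then a finite constant depending only on $\epsilon$ and $\kappa$.

There are $O(\log\ell)$ rounds. By Lemmas 2 and 3, with high probability (B.3) and (B.4) hold in all of them. Together with Proposition 2-d), this gives
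$$[W]_{4\rho}\le\frac1{20}+C(\epsilon,\kappa)\,\psi(4\rho)\le\frac1{10}$$
for a sufficiently small $\rho=\rho(\epsilon,\kappa)>0$.

In the last round $h_k\ge n$, so $B''=0$ and $\Theta_{h_k}=0$. The final residual is therefore zero. Summing (4.2) shows that $G$ carries $W$. Each $Z_k$ lies in $\mathcal V$, so $WU=W_0U=U\Lambda$. Proposition 1 now applies to every datum. □

### Proof of Theorems 1-b) and 2-b)

We use Odlyzko's observation [28] that a subspace of dimension $k$ contains at most $2^k$ sign vectors.

*The directed net.* With high probability neuron $1$ has at most $(1+\epsilon/2)np$ inputs. If $WU=U\Lambda$, then the row $U_1$ lies in the span of the rows $U_j\Lambda^{-1}$, where $j$ ranges over those inputs. These rows are independent of $U_1$. The probability of this is at most $2^{-\epsilon np/2}$.

*The symmetric net.* Passing to a subsequence, assume that $p$ converges. Discarding datums only makes storage easier, so we may take $m=\lceil(1+\epsilon')C(n)\rceil$ for any fixed $\epsilon'\in(0,\epsilon]$.

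Nonorthogonal eigenvectors of a symmetric matrix have the same eigenvalue. For each $j>1$, the probability that no third datum is nonorthogonal to both $u^{(1)}$ and $u^{(j)}$ is at most $(C/\sqrt n)^{m-2}$. Thus, with high probability, every symmetric spectral matrix can be rescaled to satisfy $WU=U$. Call such a matrix in $\mathcal H$ a *solution*.

If $p\to1$, then $m-n\to\infty$. The rows of $U$ are linearly independent except with probability $2^{n-m}$. This forces $W=I$, which is not in $\mathcal H$.

Otherwise, choose $\epsilon'$ so that $m/n$ is bounded above by a constant less than one. Then, for some constant $c>0$,
$$\tau\le1-c,\qquad p/\tau\le1-c.$$
Generate $G$ by taking a random graph $G^+$ of density $\tau$ and deleting each of its links independently with probability $1-p/\tau$. Fix $\gamma=c/240$. With high probability $G^+$ has the following two properties.

First, the solutions carried by $G^+$, if there are any, form an affine space of dimension at most $3\gamma r$. To see this, enlarge $G^+$ to density $(1+2\gamma)\tau$. The larger graph has at most $(1+3\gamma)r$ links, and by Proposition 3 the corresponding columns of $\Gamma$ have rank $r$.

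Second, every solution carried by $G^+$ has at least $r/40$ nonzero link weights. Indeed, all degrees are at most $5m$ with high probability. Given this, the probability that some row $U_i$ lies in the span of at most $m/20$ neighboring rows is at most
$$n(100e)^{m/20}\,2^{m/20-m}=o(1).$$
Each row of a solution therefore has more than $m/20$ nonzero entries, and $nm/40\ge r/40$.

Condition on $U$ and $G^+$ with these properties, and reveal the deletions as follows. Choose a solution carried by $G^+$ that vanishes on all links so far found to be deleted. Examine the unexamined links of its support one at a time. On finding a deleted link, choose a solution again.

Each deletion found either lowers the dimension of the affine space of available solutions or empties it. Suppose $G$ carries a solution. Then this space never becomes empty, so the procedure ends with a solution whose whole support has been examined and retained. By then it has examined at least $r/40$ links and found at most $3\gamma r$ deletions.

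The outcomes of successive examinations are independent, each being a deletion with probability at least $c$. The expected number of deletions among the first $\lceil r/40\rceil$ of them is at least $6\gamma r$. By Chernoff's inequality, the probability that $G$ carries a solution tends to zero. □
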